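# Subgame-perfect equilibrium policies for recursive stochastic control problems with re-imposed constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider time-inconsistent recursive control of a uniformly elliptic diffusion, with bounded regular data and a compact control domain. At every time and state, the decision-maker must keep finitely many further recursive costs below given thresholds. An equilibrium is a feedback policy that meets all these constraints and that, at almost every time and state, no feasible spike deviation improves to first order. Under a Slater condition, we prove a necessary and sufficient maximum principle with multipliers, and the existence of a mixed equilibrium on any finite horizon. The state is either scalar with controlled drift and volatility, or multidimensional with uncontrolled volatility. In the latter case, limits of equilibria of games with finitely many players are equilibria. If moreover there is one constraint and the Hamiltonian has a unique Lipschitz constrained minimizer, then the equilibrium is unique and solves an obstacle problem. With two constraints uniqueness fails, even for a strongly convex problem. We apply the results to investment and consumption under hyperbolic discounting and a dynamic risk limit.

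**Keywords:** dynamic constraint, equilibrium policy, maximum principle, obstacle problem, recursive utility, time-inconsistency.

**MSC 2020:** 93E20, 91A23, 60H30, 35R35, 91G10.

## Introduction

This paper deals with control problems in which a constraint on an expected value, or on a recursive utility, is imposed anew at every instant. A risk limit that a fund must meet at all dates is a typical example. Such a constraint destroys Bellman's principle even under exponential discounting (Haviv, 1996), because a plan that meets the limit today may meet it only on average over tomorrow's states. Following Strotz (1955), we regard the successive selves of the decision-maker as players. Each minimizes her own cost under her own constraints, and takes the behaviour of the later selves as given.

Without constraints the theory is well developed. Equilibria defined by spike variations go back to Ekeland and Lazrak (2006) and Ekeland and Pirvu (2008). Yong (2012), Björk et al. (2017) and Wei et al. (2017) describe them by equilibrium Hamilton–Jacobi–Bellman (HJB) equations. Wang et al. (2026) obtain relaxed equilibria for controlled drift. Lü et al. (2026) prove global well-posedness with controlled volatility, for smooth additive costs and a Lipschitz minimizer. Our starting point is Mastrogiacomo and Tarsia (2023), who give a maximum principle for recursive costs and non-convex control domains. They ask for a theory with constraints, and suggest that a constraint might single out one equilibrium.

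With constraints much less is known. Adding the remaining budget to the state restores dynamic programming, but this solves the problem of an agent who can commit (Bouchard et al., 2009; Chow and Pavone, 2015). Other works restrict the current action directly (Pirvu, 2007; Hu et al., 2017). Equilibria under a re-imposed constraint have been computed in particular models: for dividends by Christensen and Lindensjö (2022), and for mean-variance targets by He and Jiang (2022). Necessary conditions are studied in Mastrogiacomo and Tarsia (2021). We know of no general existence or uniqueness theorem for controlled diffusions.

The difficulty is that the set of actions open to a self jumps when her constraint becomes active. Equilibrium policies are then in general discontinuous across an unknown free boundary, so fixed-point arguments in spaces of Hölder policies do not apply.

Our results are listed below. They assume bounded regular data, uniform ellipticity and a Slater condition, and either a scalar state or an uncontrolled volatility. The horizon is arbitrary, and the equilibrium inequality is required almost everywhere.

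- Equilibria are characterized by a maximum principle with multipliers (Theorem 1).
- A mixed equilibrium exists for any finite number of recursive constraints and any compact control domain. For a scalar state, the volatility may be controlled (Theorem 2).
- For uncontrolled volatility, games with sufficiently many players have subgame-perfect equilibria, and their limits are equilibria (Theorem 3).
- For uncontrolled volatility, one constraint and a unique Lipschitz constrained minimizer, the equilibrium is unique (Theorem 4).
- Two constraints, each of which alone gives a unique equilibrium, can together give two equilibria (Theorem 5). Thus constraints can create multiplicity.

Two examples show that neither the Slater condition nor the words "almost everywhere" can be removed.

Several tools are borrowed. The equation for the diagonal cost, and the policy-independent bound on its nonlocal term, follow Lü et al. (2026). Backward construction over a partition is due to Yong (2012), and the scalar gradient estimate to Kruzhkov (1967). Weighting by an adjoint solution comes from homogenization (Zhikov and Sirazhudinov, 1981). The $L^1$ argument for uniqueness is in the spirit of Brezis and Strauss (1973). Theorem 5 is reminiscent of non-uniqueness for oblique reflection (Bernard and El Kharroubi, 1991; Chassagneux and Richou, 2020).

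Sections 1 and 2 fix the notation and the problem, and Section 3 collects estimates. Section 4 contains the maximum principle. Section 5 treats existence, with one proof deferred to Appendix A, and Section 6 treats uniqueness. Section 7 gives the financial application, and Section 8 lists open questions.

## 1. Notation

Fix a horizon $T>0$ and a dimension $d$. Put $Q=[0,T]\times\mathbb R^d$ and $q=d+1$. "Almost every" (a.e.) refers to Lebesgue measure on $Q$. The control domain is a non-empty compact set $U\subset\mathbb R^n$.

- $\mathcal M$ is the compact metrizable space of probability measures on $U$, called *mixed actions*. Points of $U$ are identified with Dirac masses. For a function $\varphi$ of $u$ we write $\varphi(\mu)=\int\varphi\,d\mu$.
- $\lesssim$ is an inequality up to a constant that depends on the data, but never on a policy.
- $D$ is differentiation in $x$, and $[v]=(v,Dv,D^2v)$.
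- $W^{1,2}_{q,\mathrm{loc}}$ is the space of continuous $v$ on $Q$ whose weak derivatives $v_s,Dv,D^2v$ are in $L^q$ on bounded sets. We fix Borel versions of these derivatives.
- With the exponent $\vartheta\in(0,1)$ provided by Lemma 2,
$$\|v\|_{\mathcal W}=\|v\|_{C^\vartheta(Q)}+\|Dv\|_{C^\vartheta(Q)}+\sup_{x_0}\big\||v_s|+|D^2v|\big\|_{L^q([0,T]\times B_1(x_0))}.$$

**Remark 1.** We use two standard facts about $v\in W^{1,2}_{q,\mathrm{loc}}$. First, $v_s$, $Dv$ and $D^2v$ vanish a.e. on $\{v=0\}$. Second, since $q>(d+2)/2$, at a.e. $(t,x)$
$$v(s,x+\xi)=v+v_s\,(s-t)+Dv\cdot\xi+\tfrac12D^2v\,\xi\cdot\xi+o(|s-t|+|\xi|^2),$$
with the coefficients evaluated at $(t,x)$ (Crandall et al., 1998).

## 2. Problem formulation

The state coefficients are $b:Q\times U\to\mathbb R^d$ and $\sigma:Q\times U\to\mathbb R^{d\times d}$, and $a=\frac12\sigma\sigma^{\mathsf T}$. For $i=0,\dots,m$ we are given a driver $f^i(s,x,u,y,z;t)$ and a terminal cost $h^i(x;t)$. The parameter $t\in[0,T]$ is the time of the self who evaluates the cost. The index $0$ refers to the objective. The indices $i\ge1$ refer to constraints with thresholds $\ell^i:Q\to\mathbb R$.

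**Assumption 1.** The maps $b,\sigma$ are bounded and uniformly continuous, and $\nu I\le a\le\Lambda I$ with $\nu>0$. One of the following holds:

- **(S)** $d=1$;
- **(D)** $\sigma=\sigma(x)$ is Lipschitz and does not depend on $(s,u)$.

Each $f^i$ is $C^2$ in $(y,z,t)$, and is uniformly continuous in all variables when $(y,z)$ stays bounded. The derivatives $f^i_y,f^i_z$ and their first derivatives in $(y,z,t)$ are bounded, and
$$|f^i|+|f^i_t|+|f^i_{tt}|\lesssim1+|y|+|z|.$$
The map $t\mapsto h^i(\cdot;t)$ is $C^2$ with values in $W^{2,\infty}(\mathbb R^d)$. For $i\ge1$, the functions $\ell^i,\ell^i_s,D\ell^i,D^2\ell^i$ are bounded and uniformly continuous, and $h^i(\cdot;T)\le\ell^i(T,\cdot)$.

**Definition 1 (Policy and costs).** A *policy* is a Borel map $\Pi:Q\to\mathcal M$. It is *pure* if it takes values in $U$ a.e. Given $(t,x)$, consider a weak solution of
$$
\begin{cases}
dX=b(s,X,\Pi(s,X))\,ds+dX^c,\qquad d\langle X^c\rangle=2a(s,X,\Pi(s,X))\,ds,\\[2pt]
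dY^i(s;t)=-\displaystyle\int_U f^i\big(s,X,u,Y^i,\sigma(s,X,u)^{\mathsf T}\tilde Z^i;t\big)\,\Pi(s,X;du)\,ds+\tilde Z^i\cdot dX^c,\\[2pt]
X(t)=x,\qquad Y^i(T;t)=h^i(X(T);t),
\end{cases}\tag{1}
$$
where $X^c$ is a continuous martingale and $(Y^i,\tilde Z^i)$ is square integrable. The *costs* are $J^i(t,x;\Pi)=Y^i(t;t)$.

For a pure policy, $dX^c=\sigma\,dW$, and (1) is the usual forward-backward system with $Z^i=\sigma^{\mathsf T}\tilde Z^i$. Lemma 3 shows that the costs are well defined.

**Definition 2 (Feasibility).** A policy $\Pi$ is *feasible at* $(t,x)$ if
$$J^i(t,x;\Pi)\le\ell^i(t,x),\qquad i=1,\dots,m. \tag{2}$$
It is *feasible* if this holds at every point of $Q$. We denote by $\mathcal D_\varepsilon(t,x;\Pi)$ the set of policies that are feasible at $(t,x)$ and agree with $\Pi$ on $[t+\varepsilon,T]\times\mathbb R^d$.

**Definition 3 (Equilibrium policy).** A feasible policy $\Pi$ is an *equilibrium* if, for a.e. $(t,x)$,
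$$\liminf_{\varepsilon\downarrow0}\ \inf_{\Pi'\in\mathcal D_\varepsilon(t,x;\Pi)}\frac{J^0(t,x;\Pi')-J^0(t,x;\Pi)}{\varepsilon}\ge0. \tag{3}$$

**Remark 2.** Definition 3 departs from that of Mastrogiacomo and Tarsia (2023) in two main ways.

- After a deviation, the later selves keep their policy rather than their control process. A frozen control process could violate their constraints once the state has been moved.
- A null set of initial pairs is excluded. The state spends no time in such a set, and Example 1 shows that the exclusion is unavoidable.

**Problem 1.** Characterize the equilibria, and decide whether they exist and whether they are unique.

## 3. Some preliminary results

Assumption 1 is in force from now on. The first lemma follows from Krylov's existence theorem for weak solutions and his Itô formula for $W^{1,2}_{d+1}$ functions (Krylov, 1980, Chap. 2, Sects. 6 and 10).

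**Lemma 1.** *Let $\alpha,\beta,\gamma$ be bounded Borel coefficients, with $\alpha$ symmetric and $\alpha\ge\nu I$. Let $w\in W^{1,2}_{q,\mathrm{loc}}$ and $g$ have polynomial growth, and suppose that a.e. on $[t,T]\times\mathbb R^d$*
$$w_s+\operatorname{tr}(\alpha D^2w)+\beta\cdot Dw+\gamma w+g=0. \tag{4}$$
*Let $\xi$ be a weak solution of $d\xi=(2\alpha)^{1/2}dW$ with $\xi(t)=x$. Let $d\kappa=\kappa\,[\gamma\,ds+((2\alpha)^{-1/2}\beta)\cdot dW]$ with $\kappa(t)=1$. Then, for every stopping time $\tau\in[t,T]$,*
$$w(t,x)=\mathbf E\Big[\kappa(\tau)w(\tau,\xi(\tau))+\int_t^\tau\kappa(s)g(s,\xi(s))\,ds\Big]. \tag{5}$$
*Moreover $\kappa>0$, and $\mathbf E|\xi(s)-x|^p+\mathbf E|\kappa(s)-1|^p\le C_p(s-t)^{p/2}$ for $p\ge2$.*

In case (D), put $\mathcal L=\operatorname{tr}(aD^2)$ and let $P_r$ be its semigroup. The kernel $\Gamma(r,x,y)$ of $P_r$ satisfies
$$\Gamma+\sqrt r\,|D_x\Gamma|+r\,|\partial_r\Gamma|\lesssim r^{-d/2}e^{-c|x-y|^2/r},\qquad0<r\le T \tag{6}$$
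(Ladyženskaja et al., 1968, Chap. IV, Sect. 13).

**Lemma 2.** *Let $G(s,x,y,p,M)$ be Borel and uniformly Lipschitz in $(y,p)$, with $g_0=G(\cdot,0,0,0)$ bounded. In case (S), suppose that its difference quotients in $M$ lie in $[\nu,\Lambda]$. In case (D), suppose that $G-\operatorname{tr}(aM)$ does not depend on $M$. For $h\in W^{2,\infty}$, the problem*
$$v_s+G(s,x,[v])=0\ \text{ a.e.},\qquad v(T,\cdot)=h,$$
*has a bounded solution in $W^{1,2}_{q,\mathrm{loc}}$, which is unique on every strip $[t,T]\times\mathbb R^d$. For some $\vartheta=\vartheta(\nu,\Lambda)$,*
$$\|v\|_{\mathcal W}\le C\big(\|h\|_{W^{2,\infty}}+\|g_0\|_\infty\big), \tag{7}$$
*where $C$ depends on $G$ only through its Lipschitz constant.*

*Proof.* Difference quotients of $G$ turn the equation into a linear equation of the form (4), and likewise the equation for a difference of two solutions. We call this *linearizing*. Lemma 1 then gives uniqueness and the bound on $\|v\|_\infty$. Subtracting $h$, we may assume $h=0$.

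In case (D), the bound (6) makes Duhamel's formula a contraction for $(v,Dv)$ in a supremum norm with an exponential time weight. The local $W^{1,2}_p$ estimates for large $p$ and the Sobolev embedding give (7) (Ladyženskaja et al., 1968, Chap. IV, Sects. 9–10).

In case (S), suppose first that $g_0\in L^2(Q)$. For $g\in L^2(Q)$, let $v$ solve $v_s+\Lambda v_{xx}+g=0$ with $v(T,\cdot)=0$. In the norm of $L^2(e^{2\theta s}ds\,dx)$ with $\theta\ge1$, the Fourier transform gives
$$\Lambda\|v_{xx}\|\le\|g\|,\qquad\|v\|+\|v_x\|\lesssim\theta^{-1/2}\|g\|.$$
Thus $g\mapsto G(\cdot,[v])-\Lambda v_{xx}$ has Lipschitz constant at most $1-\nu/\Lambda+C\theta^{-1/2}$, which is less than $1$ for large $\theta$. We obtain a unique solution in $W^{1,2}_2(Q)\subset C_b(Q)$, with norm at most $C\|g_0\|_{L^2}$.

Let $\rho=1/\cosh(x-x_0)$. After linearizing, $\rho v$ solves an equation of the same kind with source $\rho g_0$. Hence
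$$\|\rho v\|_{W^{1,2}_2}\le C\|\rho g_0\|_{L^2},$$
uniformly in $x_0$. This bounds the last term of $\|v\|_{\mathcal W}$ and, by embedding, the first. Next, $w=v_x$ is a weak solution of
$$w_s+(\alpha w_x+\beta w+\gamma v+g_0)_x=0,\qquad w(T,\cdot)=0.$$
The De Giorgi–Nash estimates bound its Hölder norm (Ladyženskaja et al., 1968, Chap. III, Sects. 8 and 10). This proves (7).

For general bounded $g_0$, replace $G$ by $G-g_0\mathbf 1_{\{|x|>j\}}$. The solutions satisfy (7) uniformly in $j$. The weighted estimate, applied to their differences, shows that they converge as $j\to\infty$. ∎

Define
$$\Phi^i(s,x,u,y,p;t)=b(s,x,u)\cdot p+f^i\big(s,x,u,y,\sigma(s,x,u)^{\mathsf T}p;t\big),$$
$$H^i(s,x,u,y,p,M;t)=\operatorname{tr}\big(a(s,x,u)M\big)+\Phi^i(s,x,u,y,p;t).$$
For a policy $\Pi$ and $t\in[0,T]$, let $\Theta^i(\cdot;t)$ be the solution of
$$\Theta^i_s+H^i(s,x,\Pi(s,x),[\Theta^i];t)=0,\qquad\Theta^i(T,\cdot;t)=h^i(\cdot;t). \tag{8}$$

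**Lemma 3.** *The map $t\mapsto\Theta^i(\cdot;t)$ has a derivative $\dot\Theta^i$. Uniformly in $\Pi$, the norms $\|\Theta^i(\cdot;t)\|_{\mathcal W}$ and $\|\dot\Theta^i(\cdot;t)\|_{\mathcal W}$ are bounded, and*
$$\|\Theta^i(\cdot;t')-\Theta^i(\cdot;t)-(t'-t)\dot\Theta^i(\cdot;t)\|_{\mathcal W}\lesssim|t'-t|^2. \tag{9}$$
*Put $V^i(s,x)=\Theta^i(s,x;s)$ and $R^i(s,x)=\dot\Theta^i(s,x;s)$. Then $J^i(\cdot;\Pi)=V^i$, $\|V^i\|_{\mathcal W}+\|R^i\|_{C^\vartheta}\lesssim1$, and*
$$V^i_s+H^i(s,x,\Pi(s,x),[V^i];s)=R^i\quad\text{a.e.} \tag{10}$$

*Proof.* We omit $i$. By Itô's formula, $(\Theta,D\Theta)(s,X(s);t)$ solves the backward equation in (1), which has at most one solution. So $J=V$.

Linearizing the difference of (8) at $t$ and $t'$, estimate (7) gives $\|\Theta(\cdot;t')-\Theta(\cdot;t)\|_{\mathcal W}\lesssim|t'-t|$. Let $\dot\Theta$ solve
$$\dot\Theta_s+\operatorname{tr}\big(a(\cdot,\Pi)D^2\dot\Theta\big)+\Phi_p\cdot D\dot\Theta+\Phi_y\dot\Theta+\Phi_t=0,\qquad\dot\Theta(T,\cdot;t)=h_t(\cdot;t), \tag{11}$$
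with the derivatives of $\Phi$ taken at $(s,x,\Pi,\Theta,D\Theta;t)$. By Taylor's formula, the function in (9) solves the same linear equation with source and terminal value of order $|t'-t|^2$. So (9) follows from (7). Exchanging $t$ and $t'$ in (9) shows that $\dot\Theta$ is Lipschitz in $t$.

For any $t_0$,
$$V(s,x)=\Theta(s,x;t_0)+\int_{t_0}^s\dot\Theta(s,x;t)\,dt. \tag{12}$$
The bounds on $V$ and $R$ follow. Let $\phi(s,x;t)=\Phi(s,x,\Pi,\Theta,D\Theta;t)$. The last three terms in (11) add up to $\partial_t\phi$. Differentiating (12) therefore gives
$$V_s+\operatorname{tr}\big(a(\cdot,\Pi)D^2V\big)-R=-\phi(s,x;t_0)-\int_{t_0}^s\partial_t\phi(s,x;t)\,dt=-\phi(s,x;s),$$
which is (10). ∎

For $i\ge1$, put
$$F^i(s,x,u)=\ell^i_s+H^i(s,x,u,[\ell^i];s),\qquad\underline R^i(s,x)=\inf_\Pi R^i(s,x).$$

**Assumption 2 (Slater condition).** There is $\delta>0$ such that, for every $(s,x)\in Q$, some $\mu\in\mathcal M$ satisfies $F^i(s,x,\mu)\le\underline R^i(s,x)-\delta$ for all $i=1,\dots,m$.

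**Remark 3.** The condition says that a self can meet her constraints by her own action, provided her successors meet theirs. It does not involve the objective. If $f^i,h^i$ do not depend on $t$, then $\underline R^i=0$. If $f^i_t,h^i_t\ge-L$ with $L\ge0$, then (11) and (5) give $\underline R^i\ge-L(1+T)e^{T\|f^i_y\|_\infty}$.

We write $\Pi_N\rightharpoonup\Pi$ if $\varphi(\cdot,\Pi_N)\to\varphi(\cdot,\Pi)$ weakly in $L^2_{\mathrm{loc}}$ for every bounded continuous $\varphi$ on $Q\times U$. With controlled volatility this convergence need not preserve the costs, so the limit policy below is built with a weight.

**Lemma 4.** *For every sequence of policies $\Pi_N$ there are a subsequence and a policy $\Pi$ such that $(V^i_N,DV^i_N,R^i_N)\to(V^i,DV^i,R^i)$ locally uniformly, and $(\partial_sV^i_N,D^2V^i_N)\to(V^i_s,D^2V^i)$ weakly in $L^q_{\mathrm{loc}}$. In case (D) we may also require $\Pi_N\rightharpoonup\Pi$.*

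*Proof.* By Lemma 3, along a subsequence $\Theta^i_N$ and $D\Theta^i_N$ converge, locally uniformly in $(s,x,t)$, to some $\Theta^i$ and $D\Theta^i$. For each $t$, the derivatives $\partial_s\Theta^i_N$ and $D^2\Theta^i_N$ converge weakly. It suffices to find one policy for which all the limits solve (8). The stated convergences then follow from (9) and the bounds in Lemma 3.

In case (D), pass to a vague limit of the measures $\Pi_N(s,x;du)\,ds\,dx$ and disintegrate it. This gives $\Pi_N\rightharpoonup\Pi$, and (8) passes to the weak limit.

In case (S), let $\mathcal A_\Pi v=v_s+a(\cdot,\Pi)v_{xx}$ and $W_0=\{v\in W^{1,2}_2(Q):v(T,\cdot)=0\}$. By the proof of Lemma 2, $\mathcal A_\Pi:W_0\to L^2(Q)$ is an isomorphism, uniformly in $\Pi$. Fix a strictly positive $\rho\in L^2(Q)$, and define $\omega_N\in L^2(Q)$ by
$$\int_Q\omega_N\,\mathcal A_{\Pi_N}v=-\int_Q\rho\,v,\qquad v\in W_0. \tag{13}$$
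The $\omega_N$ are bounded in $L^2$, and are non-negative by Lemma 1.

Along a subsequence, $\omega_N\to\omega$ weakly and $\omega_N\Pi_N(du)\,ds\,dx$ converges vaguely. Disintegrate the limit as $\omega\,\Pi(du)\,ds\,dx$. For every bounded continuous $\varphi$,
$$\omega_N\,\varphi(\cdot,\Pi_N)\to\omega\,\varphi(\cdot,\Pi)\quad\text{weakly in }L^2(Q). \tag{14}$$
In particular, (13) holds for the pair $(\omega,\Pi)$.

We claim that $\omega>0$ a.e. Let $B\subset\{\omega=0\}$ be a bounded Borel set, and solve $\mathcal A_\Pi v=-\mathbf 1_B$ in $W_0$. Then $v\ge0$, and $\int\rho v=0$ by (13). So $v=0$, and $B$ is a null set.

Now fix $i$ and $t$, and take $\phi\in C_c^\infty((0,T)\times\mathbb R)$. By (8),
$$\mathcal A_{\Pi_N}(\phi\Theta_N)=-\phi\,\Phi(\cdot,\Pi_N,\Theta_N,\partial_x\Theta_N;t)+\Theta_N\mathcal A_{\Pi_N}\phi+2a(\cdot,\Pi_N)\,\phi_x\,\partial_x\Theta_N.$$
The right side involves only $\Theta_N$ and $\partial_x\Theta_N$, which converge uniformly on the support of $\phi$. So (14) lets us pass to the limit in (13) with $v=\phi\Theta_N$. Subtracting the result from (13) for $(\omega,\Pi)$ with $v=\phi\Theta$, we get
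$$\int_Q\omega\,\phi\,\big[\mathcal A_\Pi\Theta+\Phi(\cdot,\Pi,\Theta,\Theta_x;t)\big]=0.$$
Since $\phi$ is arbitrary and $\omega>0$, equation (8) holds. ∎

## 4. A maximum principle with multipliers: necessary and sufficient conditions

**Definition 4 (Generalized Hamiltonians).** For a policy $\Pi$ and $i=0,\dots,m$, set
$$\mathcal H^i(s,x,\mu)=V^i_s-R^i+H^i(s,x,\mu,[V^i];s).$$
The set of *active constraints* is $A(s,x)=\{i\ge1:V^i(s,x)=\ell^i(s,x)\}$.

Each $\mathcal H^i$ is affine and continuous in $\mu$. By (10) and Remark 1, at a.e. $(s,x)$,
$$\mathcal H^i(s,x,\Pi(s,x))=0\ \text{ for all }i,\qquad\mathcal H^i(s,x,\cdot)=F^i(s,x,\cdot)-R^i(s,x)\ \text{ for }i\in A(s,x). \tag{15}$$

**Lemma 5.** *Let $\Pi$ be a policy. The following holds for a.e. $(t,x)$. Whenever $\Pi'$ agrees with $\Pi$ on $[t+\varepsilon,T]\times\mathbb R^d$, there is $\mu\in\mathcal M$ such that*
$$J^i(t,x;\Pi')-J^i(t,x;\Pi)=\varepsilon\,\mathcal H^i(t,x,\mu)+o(\varepsilon),\qquad i=0,\dots,m,$$
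*with $o(\varepsilon)$ uniform in $\Pi'$. If $\Pi'$ is constant on $[t,t+\varepsilon)\times\mathbb R^d$, then $\mu$ is that constant.*

*Proof.* Take a point $(t,x)$ where all the $V^i$ have the expansion of Remark 1. Omit $i$, let $\varphi$ be the Taylor polynomial of $V$, and let $\Theta'$ be the solution of (8) for $\Pi'$. The function $w=\Theta'(\cdot;t)-\varphi$ solves (4) with $\alpha=a(\cdot,\Pi')$ and
$$g=\varphi_s+H(\cdot,\Pi',[\varphi];t).$$
Its value $w(t,x)$ is the cost difference. We apply (5) with $\tau=t+\varepsilon$. The process $\xi$ can be taken the same for all $i$.

At time $t+\varepsilon$ we have $\Theta'=\Theta$. By (9),
$$w(t+\varepsilon,\cdot)=(V-\varphi)(t+\varepsilon,\cdot)-\varepsilon R(t+\varepsilon,\cdot)+O(\varepsilon^2).$$
Here $|V-\varphi|(t+\varepsilon,y)$ is at most $\varepsilon+|y-x|^2$ times a bounded function that tends to $0$ with $\varepsilon+|y-x|^2$. By the moment bounds in Lemma 1, the first term in (5) equals $-\varepsilon R(t,x)+o(\varepsilon)$.

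The function $\varphi_s+H(\cdot,u,[\varphi];t)$ has quadratic growth and is continuous at $(t,x)$, uniformly in $u$. Hence the second term in (5) equals $\varepsilon\big(V_s+H(t,x,\mu,[V];t)\big)+o(\varepsilon)$, where
$$\mu=\frac1\varepsilon\,\mathbf E\int_t^{t+\varepsilon}\Pi'(s,\xi(s))\,ds.$$
None of the bounds depends on $\Pi'$. ∎

**Theorem 1 (Maximum principle).** *Suppose Assumptions 1 and 2 hold, and let $\Pi$ be feasible. The following conditions are equivalent.*

1. *$\Pi$ is an equilibrium.*
2. *At a.e. $(s,x)$, we have $\mathcal H^0(s,x,\mu)\ge0$ for every $\mu\in\mathcal M$ such that $F^i(s,x,\mu)\le R^i(s,x)$ for all $i\in A(s,x)$.*
3. *There are measurable $\lambda_1,\dots,\lambda_m\ge0$ on $Q$ such that, a.e.,*
$$\lambda_i(\ell^i-V^i)=0\ \text{ for all }i,\qquad\mathcal H^0(\cdot,u)+\sum_{i=1}^m\lambda_i\mathcal H^i(\cdot,u)\ge0\ \text{ for all }u\in U.$$

*Proof.* Fix a point where (15) and Lemma 5 hold. Call $\mu$ *strict* if $F^i(\mu)<R^i$ for all active $i$. By Assumption 2, a strict action exists. Taking convex combinations with it shows that the strict actions are dense in the set of actions described in condition 2.

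**1 ⇒ 2.** Play a strict $\mu$ during a time $\varepsilon$. For small $\varepsilon$, this deviation meets the active constraints by Lemma 5 and (15). It meets the others because they have slack. So (3) and Lemma 5 give $\mathcal H^0(\mu)\ge0$, and we conclude by density.

**2 ⇒ 3.** By (15), the minimum of $\mathcal H^0$ over $\{\mu:\mathcal H^i(\mu)\le0,\ i\in A\}$ is $0$. This is a convex program with a strictly feasible point, so the Kuhn–Tucker theorem provides multipliers for $i\in A$. Put $\lambda_i=0$ for the other indices. The set of multipliers is closed and convex, and is defined by countably many measurable inequalities, with $u$ in a dense subset of $U$. Its element of least norm is therefore measurable.

**3 ⇒ 1.** Let $\Pi'\in\mathcal D_\varepsilon(s,x;\Pi)$, and write $\delta J^i=J^i(s,x;\Pi')-J^i(s,x;\Pi)$. For active $i$ we have $\delta J^i\le0$. Hence
$$\delta J^0\ge\delta J^0+\sum_i\lambda_i\,\delta J^i=\varepsilon\Big(\mathcal H^0+\sum_i\lambda_i\mathcal H^i\Big)(\mu)+o(\varepsilon)\ge o(\varepsilon),$$
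uniformly in $\Pi'$. ∎

The next criterion involves only open sets and inequalities that are linear in the highest derivatives. For this reason it survives passage to a limit.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, and let $\Pi$ be feasible. For $\mu\in\mathcal M$, consider the relatively open set*
$$O_\mu=\big\{(s,x)\in Q:\ \min\{V^i-\ell^i,\ F^i(\cdot,\mu)-R^i\}<0\ \text{ for all }i\ge1\big\}.$$
*If, for every $\mu$, we have $\mathcal H^0(\cdot,\mu)\ge0$ a.e. on $O_\mu$, then $\Pi$ is an equilibrium.*

*Proof.* A point belongs to $O_\mu$ exactly when $\mu$ is strict there. Use the hypothesis for a countable dense set of $\mu$. At each point the strict actions form an open subset of $\mathcal M$. So, at a.e. point, $\mathcal H^0\ge0$ on all strict actions, and condition 2 follows by density. ∎

## 5. Existence of equilibrium policies

**Theorem 2 (Existence).** *Under Assumptions 1 and 2, an equilibrium exists. Suppose in addition that $U$ is convex, $a$ is affine in $u$, each $\Phi^i$ is convex in $u$, and $\Phi^0$ is strictly convex in $u$. Then every equilibrium is pure.*

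*Proof.* **Step 1: a scheme with delayed constraints.** Let $t_k=kT/N$. We define $\Pi_N$ backward in time. Suppose it is known on $[t_{k+1},T]\times\mathbb R^d$. This determines $V^i_N$ and $R^i_N$ at time $t_{k+1}$. Let $K_k(x)$ be the set of $\mu\in\mathcal M$ such that
$$F^i(t_{k+1},x,\mu)\le R^i_N(t_{k+1},x)\quad\text{for every }i\ge1\text{ with }V^i_N(t_{k+1},x)\ge\ell^i(t_{k+1},x).$$
This set is compact, and it is non-empty by Assumption 2. It has closed graph on each of finitely many Borel sets of $x$, so it is a measurable correspondence.

Apply Lemma 2 with terminal value $h^0(\cdot;t_k)$ and
$$G=\begin{cases}H^0(s,x,\Pi_N(s,x),\cdot\,;t_k),&s\ge t_{k+1},\\ \min_{\mu\in K_k(x)}H^0(s,x,\mu,\cdot\,;t_k),&s<t_{k+1}.\end{cases}$$
On the strip $Q_k=[t_k,t_{k+1})\times\mathbb R^d$, let $\Pi_N$ be a Borel selection of the minimizers along the solution. By uniqueness, the solution equals $\Theta^0_N(\cdot;t_k)$ for $s\ge t_k$. Thus, a.e. on $Q_k$,
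$$\partial_s\Theta^0_N(\cdot;t_k)+H^0\big(s,x,\mu,[\Theta^0_N(\cdot;t_k)];t_k\big)\ge0\quad\text{for all }\mu\in K_k(x). \tag{16}$$
Let $\Pi$ be a limit policy given by Lemma 4.

**Step 2: $\Pi$ is feasible.** Fix $i\ge1$ and put $w=V^i_N-\ell^i$. By (10) and linearization, $w$ solves (4) with $g=F^i(\cdot,\Pi_N)-R^i_N$.

The functions $w$, $R^i_N$ and $F^i(\cdot,\mu)$ have a modulus of continuity independent of $N$ and $\mu$. By the definition of $K_k$, there are positive numbers $\eta_N\to0$ such that $g\le\eta_N$ wherever $w>\eta_N$.

Let $\tau$ be the first time at which $w(s,\xi(s))\le\eta_N$. Then $\tau\le T$, because $w(T,\cdot)\le0$. Formula (5) gives $w\lesssim\eta_N$ on $Q$. In the limit, $V^i\le\ell^i$.

**Step 3: the equilibrium inequality.** Fix $\mu\in\mathcal M$ and a compact set $B\subset O_\mu$. By uniform convergence, for large $N$ we have $\mu\in K_k(x)$ whenever $(s,x)\in B\cap Q_k$. So (16) applies on $B$.

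On $Q_k$, use (12) with $t_0=t_k$. The function $\Theta^0_N(\cdot;t_k)$ and its gradient differ from $V^0_N$ and $DV^0_N$ by $O(1/N)$. Its time derivative and Hessian differ from $\partial_sV^0_N-R^0_N$ and $D^2V^0_N$ by at most
$$\int_{t_k}^{t_{k+1}}\big(|\partial_s\dot\Theta^0_N|+|D^2\dot\Theta^0_N|\big)(s,x;t)\,dt.$$
By Minkowski's inequality, this error has norm $O(1/N)$ in $L^q(B\cap Q_k)$. Summing over the strips, its norm in $L^q(B)$ is $O(N^{1/q-1})$, which tends to $0$.

Hence $\mathcal H^0_N(\cdot,\mu)$ is non-negative on $B$ up to an error that vanishes in $L^q(B)$. By Lemma 4, it converges weakly to $\mathcal H^0(\cdot,\mu)$. So $\mathcal H^0(\cdot,\mu)\ge0$ a.e. on $O_\mu$, and Corollary 1 shows that $\Pi$ is an equilibrium.

**Step 4: purity.** By condition 3 and (15), an equilibrium is carried a.e. by the minimizers of $\mathcal H^0+\sum_i\lambda_i\mathcal H^i$ over $U$. Under the additional hypotheses this function is strictly convex. ∎

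The scheme above is only a device for the proof. We now relate Definition 3 to a game in which every player optimizes exactly, at every state.

**Definition 5 ($N$-player game).** Let $t_k=kT/N$. Player $k\in\{0,\dots,N-1\}$ observes $X(t_k)$ and chooses a mixed action, which is held during $[t_k,t_{k+1})$. A *profile* is a family of Borel maps $\mu_k:\mathbb R^d\to\mathcal M$. It is *subgame perfect* if the following holds for all $k$ and $x$. When the state starts from $(t_k,x)$ and the later players follow the profile, $\mu_k(x)$ minimizes $Y^0(t_k;t_k)$ subject to $Y^i(t_k;t_k)\le\ell^i(t_k,x)$ for $i=1,\dots,m$.

To a profile we associate the policy $\Pi_N(s,x)=\mu_k(x)$ for $s\in[t_k,t_{k+1})$. The next result is proved in Appendix A.

**Theorem 3 (Limits of finite games).** *Suppose Assumptions 1 and 2 hold, in case (D). For all large $N$, a subgame-perfect profile exists. Every sequence of such profiles with $N\to\infty$ has a subsequence along which $\Pi_N\rightharpoonup\Pi$ for some equilibrium $\Pi$. Along it, the costs of the players converge locally uniformly to $J^i(\cdot;\Pi)$.*

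## 6. Uniqueness: one constraint versus two

**Assumption 3.** Case (D) holds and $m=1$. The maps $b,f^i,f^i_y,f^i_z,f^i_t$ are Lipschitz in $u$, uniformly when $(y,z)$ stays bounded. There is a set $\mathcal K$, containing the values of $(V^0,DV^0)$ for all policies, with the following property. For $(s,x)\in Q$, $(y,p)\in\mathcal K$ and $r\ge\underline R^1(s,x)$, the problem
$$\text{minimize }\ \Phi^0(s,x,\mu,y,p;s)\ \text{ over }\ \{\mu\in\mathcal M:F^1(s,x,\mu)\le r\}$$
has a unique solution. This solution is a point $\psi(s,x,y,p,r)$ of $U$, and $\psi$ is Lipschitz in $(y,p,r)$, uniformly in $(s,x)$.

**Remark 4.** Under Assumption 2, the condition on $\psi$ holds in the following situations.

- $U$ is an interval, $F^1$ is convex in $u$, and $\Phi^0$ is uniformly strongly convex in $u$ with $\partial_u\Phi^0$ uniformly Lipschitz in $(y,p)$. Jensen's inequality excludes proper mixtures. Then $\psi$ is the projection of the unconstrained minimizer, which is Lipschitz, onto the interval $\{F^1\le r\}$. Moving toward a Slater point shows that the endpoints of this interval are Lipschitz in $r$, with constant $\operatorname{diam}U/\delta$.
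- $U$ is a product of two intervals, $\Phi^0$ is a sum of such functions of the two coordinates, and $F^1$ is a convex function of the first coordinate. The same argument applies.
- $U$ is a ball centred at the origin, $\Phi^0=u\cdot p+|u|^2/2$ and $F^1=|u|^2+c(s,x)$. Then $\psi$ is the projection of $-p$ onto a ball whose radius is Lipschitz in $r$.

**Theorem 4 (Uniqueness).** *Under Assumptions 1–3 there is exactly one equilibrium $\Pi$, up to null sets. Let $u^*(s,x)$ be the unconstrained minimizer of $\Phi^0(s,x,\cdot,V^0,DV^0;s)$. Then, a.e.,*
$$\Pi=\begin{cases}u^*&\text{where }V^1<\ell^1,\\ \psi(\cdot,V^0,DV^0,R^1)&\text{where }V^1=\ell^1,\end{cases}\qquad\min\big\{\ell^1-V^1,\ \mathcal H^1(\cdot,u^*)\big\}=0. \tag{17}$$
*For every sequence of subgame-perfect profiles with $N\to\infty$, we have $\int_U|u-\Pi|\,\Pi_N(du)\to0$ in $L^1_{\mathrm{loc}}$.*

*Proof.* **Step 1: the obstacle problem.** Let $\Pi$ be an equilibrium. The formula for $\Pi$ follows from condition 2 of Theorem 1 and (15). Put $\chi=\mathcal H^1(\cdot,u^*)$. By (15), $\chi=0$ where $V^1<\ell^1$.

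Where $V^1=\ell^1$, we have $\chi=F^1(u^*)-R^1$ and $F^1(\Pi)=R^1$. If $\chi$ were negative at such a point, then $u^*$ would satisfy the constraint. This would give $\Pi=u^*$ and hence $\chi=0$. So $\chi\ge0$, and (17) is proved. Moreover $\chi$ is bounded, and in both regions
$$\Pi=\psi\big(\cdot,V^0,DV^0,\max\{F^1(u^*)-\chi,\ \underline R^1\}\big). \tag{18}$$

**Step 2: the costs are controlled by $\chi$.** Let $\Pi'$ be a second equilibrium, and mark its quantities with a prime. Let $E(s,x)$ be the supremum of $|w(s,x)|+|Dw(s,x)|$ over the functions
$$w=(\Theta^i-\Theta'^i)(\cdot;t),\qquad w=(\dot\Theta^i-\dot\Theta'^i)(\cdot;t),\qquad i\in\{0,1\},\ t\in[0,T].$$
Since $u^*$ is the value of $\psi$ at a large fixed $r$, we have $|u^*-u'^*|\lesssim E$. By (18),
$$|\Pi-\Pi'|\lesssim E+|\chi-\chi'|. \tag{19}$$
By (8), (11) and (19), each $w$ vanishes at time $T$ and satisfies $|w_s+\mathcal Lw|\lesssim E+|\chi-\chi'|$. Duhamel's formula and (6) give
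$$E(t,x)\lesssim\int_t^T\!\!\int(s-t)^{-(d+1)/2}e^{-c|x-y|^2/(s-t)}\big(E+|\chi-\chi'|\big)(s,y)\,dy\,ds.$$
Let $\rho(x)=e^{-|x|}$ and $\varphi(s)=\int\rho\,(E+|\chi-\chi'|)(s,x)\,dx$. Integrating the last inequality against $\rho$, and then in time, we obtain
$$\int_t^T\!\!\int\rho\,E\lesssim\int_t^T\sqrt{s-t}\;\varphi(s)\,ds. \tag{20}$$

**Step 3: $\chi$ is controlled by the costs in $L^1$.** Let $e=V^1-V'^1$. By the definition of $\chi$,
$$e_s+\mathcal Le+g=\chi-\chi',$$
where $g$ is the difference between $\Phi^1(\cdot,u^*,V^1,DV^1;s)-R^1$ and its primed version. Thus $|g|\lesssim E$. Note that $g$ contains $u^*$ but not the discontinuous policy.

Where $e>0$ we have $V'^1<\ell^1$, so $\chi'=0$. Where $e<0$ we have $\chi=0$. Therefore $\operatorname{sign}(e)(\chi-\chi')=|\chi-\chi'|$ a.e. on $\{e\ne0\}$. On $\{e=0\}$, Remark 1 gives $|\chi-\chi'|=|g|$ a.e.

Let $j(e)=\sqrt{e^2+\eta^2}-\eta$ with $\eta>0$. Since $j$ is convex,
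$$j'(e)(\chi-\chi'-g)\le(\partial_s+\mathcal L)\,j(e).$$
Multiply by $\rho$ and integrate over $[t,T]\times\mathbb R^d$. The time derivative contributes $-\int\rho\,j(e(t,x))\,dx\le0$. Since $a$ is Lipschitz, one integration by parts bounds the contribution of $\mathcal L$ by a constant times $\iint\rho\,|De|$. Letting $\eta\downarrow0$ and adding the set $\{e=0\}$, we get
$$\int_t^T\!\!\int\rho\,|\chi-\chi'|\lesssim\int_t^T\!\!\int\rho\,E. \tag{21}$$

**Step 4: conclusion.** By (20) and (21),
$$\int_t^T\varphi(s)\,ds\le C\int_t^T\sqrt{s-t}\;\varphi(s)\,ds\qquad\text{for all }t.$$
Suppose $\varphi=0$ a.e. on $[t_0,T]$, and take $t=(t_0-(2C)^{-2})^+$. The inequality gives $\int_t^{t_0}\varphi\le\frac12\int_t^{t_0}\varphi$. Starting from $t_0=T$, finitely many steps show that $\varphi=0$ a.e. Then $\Pi=\Pi'$ a.e. by (19).

Existence is Theorem 2. By Theorem 3 and uniqueness, $\Pi_N\rightharpoonup\Pi$ along the whole sequence. Testing with $|u-\tilde\Pi(s,x)|$, for bounded continuous approximations $\tilde\Pi$ of $\Pi$, gives the last assertion. ∎

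The restriction to one constraint cannot be removed.

**Theorem 5 (Non-uniqueness).** *For every $T>0$ there is a problem with two constraints that satisfies Assumptions 1 and 2 and has the following properties.*

- *The state is a scalar Brownian motion, and the data do not depend on $(y,z,t)$.*
- *The objective is strongly convex in $u$, and the constraints are affine in $u$.*
- *Either constraint alone satisfies Assumption 3.*
- *With both constraints there are two pure equilibria, and one has a strictly smaller cost $J^0$ at every $(t,x)$ with $t<T$.*

*Proof.* **Step 1: the objective.** Let $b=0$, $\sigma=1$, $h^0=0$ and
$$f^0(u)=\tfrac12|u-(1,1)|^2+\tfrac23\big[(4-3u_1-u_2)^+\big]^3+\tfrac23\big[(4-u_1-3u_2)^+\big]^3.$$
This function is $C^2$ and strongly convex on $\mathbb R^2$, and
$$\nabla f^0(1,1)=0,\qquad\nabla f^0(0,3)=(-7,0),\qquad\nabla f^0(3,0)=(0,-7). \tag{22}$$
For $\eta\ge0$, put $\tau=T-s$ and
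$$\Pi^\eta(s,x)=\begin{cases}(0,3),&x<-\eta\sqrt\tau,\\(1,1),&|x|\le\eta\sqrt\tau,\\(3,0),&x>\eta\sqrt\tau.\end{cases}$$

**Step 2: self-similar profiles.** For $z_0\in\mathbb R$, let $\phi_{z_0}$ be the $C^1$ solution of
$$\phi''+z\phi'-2\phi=2\cdot\mathbf 1_{\{z>z_0\}}$$
that vanishes for $z\le z_0$. For $z>z_0$, differentiation gives $\phi'=\phi'''+z\phi''$ and $\phi''''+z\phi'''=0$. At $z_0+$ we have $\phi''=2$ and $\phi'''=-2z_0$. Hence $\phi'''=-2z_0e^{(z_0^2-z^2)/2}$.

So $\phi''$ moves monotonically, at a Gaussian rate, from $2$ to $2I(z_0)$, where
$$I(z_0)=1-z_0\int_0^\infty e^{-z_0y-y^2/2}\,dy=\int_0^\infty y\,e^{-z_0y-y^2/2}\,dy>0.$$
It follows that $\phi_{z_0}>0$ on $(z_0,\infty)$. The identities $\phi'=\phi'''+z\phi''$ and $\phi=\frac12(\phi''+z\phi')-1$ show that $\phi_{z_0}(z)-I(z_0)(z^+)^2$ is bounded.

Consider the equation
$$I(-\eta)+2I(\eta)=3. \tag{23}$$
It holds at $\eta=0$. There the left side has derivative $I'(0)<0$, and it tends to infinity with $\eta$. So (23) also has a root $\eta_1>0$.

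For $\eta\in\{0,\eta_1\}$, define $w^\eta=\tau\,(\phi_{-\eta}+2\phi_\eta)(x/\sqrt\tau)$. Then $w^\eta_s$ and $w^\eta_{xx}$ are bounded, and
$$w^\eta_s+\tfrac12w^\eta_{xx}=\Pi^\eta_1\quad\text{a.e.},$$
where $\Pi^\eta_1$ is the first component of $\Pi^\eta$. The function $w^\eta$ is non-negative and vanishes exactly on $\{x\le-\eta\sqrt\tau\}$. By (23), $|w^\eta-3(x^+)^2|\le C_0\tau$ for a constant $C_0$.

**Step 3: the constraints.** Choose $x_1>0$ with $3x_1^2>C_0T$. Let $w_0$ be non-decreasing, equal to $3(x^+)^2$ for $x\le x_1$, smooth on $(0,\infty)$, and eventually constant. Put $c=0$ for $x\le x_1$ and $c=\frac12w_0''-3$ for $x>x_1$. Take $\ell^1=\ell^2=0$ and
$$f^1=u_1+c(x),\qquad h^1=-w_0(x),\qquad f^2=u_2+c(-x),\qquad h^2=-w_0(-x).$$
Let $U=[-K,K]^2$ with $K=4+\|c\|_\infty$. Assumption 1 holds, and so does Assumption 2 with the action $(-K,-K)$.

With one constraint, $\psi$ minimizes $f^0$ over a box. It is the fixed point of a projected gradient step, which is a contraction and is Lipschitz in the sides of the box. Jensen's inequality excludes proper mixtures, so Assumption 3 holds.

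**Step 4: verification.** For $\eta\in\{0,\eta_1\}$, the bounded function
$$V^1=-w_0-\big(w^\eta-3(x^+)^2\big)$$
solves (8) for $\Pi^\eta$, so it is the first constraint cost. It equals $-w^\eta$ for $x\le x_1$, and is at most $-3x_1^2+C_0T<0$ for $x\ge x_1$. By symmetry, $V^2(s,x)=V^1(s,-x)$.

Thus $\Pi^\eta$ is feasible. The first constraint is active exactly on $\{x\le-\eta\sqrt\tau\}$, and the second exactly on $\{x\ge\eta\sqrt\tau\}$. By (22), condition 3 of Theorem 1 holds with $\lambda_i=7$ on the respective set. So $\Pi^0$ and $\Pi^{\eta_1}$ are both equilibria.

Finally, $f^0(1,1)=0$ and $f^0(0,3)=f^0(3,0)=19/6$. Hence $J^0(t,x;\Pi^{\eta_1})<\frac{19}6(T-t)=J^0(t,x;\Pi^0)$ for $t<T$. ∎

The mechanism is that a self held by one constraint uses more of the other resource. This tightens the other constraint for her predecessors, who respond in the same way.

In the next two examples $d=m=1$, $b=0$, $\sigma=1$, $U=[0,1]$, $f^0=(1-u)^2$ and $h^0=0$.

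**Example 1 (Condition (3) cannot be required everywhere).** Take
$$f^1=u-1+\tfrac12\cos(x^+),\qquad h^1=\cos(x^+)-1,\qquad\ell^1=0.$$
Assumptions 1–3 hold. Let $\Pi=1/2$ for $x\le0$ and $\Pi=1$ for $x>0$. Then $V^1=h^1$, so $\Pi$ is the unique equilibrium by Theorems 1 and 4.

At $(t,0)$, playing the constant $3/4$ during a time $\varepsilon$ leaves $J^1$ unchanged, by the symmetry of Brownian motion. It changes $J^0$ by $\varepsilon(1/16-1/8)<0$. Modifying a policy on a null set does not affect any cost. Hence no feasible policy satisfies (3) at every point.

**Example 2 (Assumption 2 cannot be dropped).** Take $T=2$, $f^1=u$, $h^1=0$ and $\ell^1=1+s$. The policy $u\equiv0$ meets every constraint strictly. For $s>1/2$, every policy has $V^1\le2-s<\ell^1$. By Lemma 5, an equilibrium would equal $1$ a.e. there. Then $V^1(0,x)\ge3/2>\ell^1(0)$, so no equilibrium exists.

## 7. Application to portfolio management

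We add a stochastic factor and a risk limit to the investment-consumption model of Mastrogiacomo and Tarsia (2023, Sect. 5). The factor follows $dX=b(X)\,ds+dW$. The bond has rate $r$, and the stock has excess return $\varrho(X)$ and volatility $\varsigma(X)$. The functions $b,\varrho,\varsigma$ are bounded and Lipschitz, with $\inf\varsigma>0$.

The agent chooses proportions $(\zeta,c)\in U=[0,\bar\zeta]\times[c_-,c_+]$, with $c_->0$, as functions of time and of the factor. Her wealth $\Xi$ and her Uzawa-type disutility satisfy
$$d\Xi=\Xi\big[(r+\varrho\zeta-c)\,ds+\varsigma\zeta\,dW\big],$$
$$dY=\hbar(s;t)\Big[\frac{(c\,\Xi)^\alpha}{\alpha}+\beta Y+\gamma Z\Big]ds+Z\,dW,\qquad Y(T;t)=-\hbar(T;t)\frac{\Xi(T)^\alpha}{\alpha}.$$
Here $\alpha\in(0,1)$, and $\beta,\gamma$ are constants. The discount function $\hbar$ is positive and $C^2$ on $[0,T]^2$, with $\hbar(t;t)=1$. For instance, it may equal $1/(1+K(s-t))$ for $s\ge t$.

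Let $G$ be the value of the fund before withdrawals, in units of the bond, so that $dG=G\zeta(\varrho\,ds+\varsigma\,dW)$. Given $\theta,L>0$, every self must respect
$$\frac1\theta\log\mathbf E_{t,x}\big[(G(T)/G(t))^{-\theta}\big]\le L\,(T-t). \tag{24}$$
This limits the entropic risk of the excess log-return up to the horizon. By Markov's inequality, it also bounds the value at risk at every confidence level.

The volatility of wealth is controlled, but homogeneity reduces the problem to case (D). By Itô's formula, $Y(s;t)=\Xi(s)^\alpha\Theta^0(s,X(s);t)$, and the expectation in (24) is $V^1(t,x)$, for the data
$$f^0=\alpha\Big(r+\varrho\zeta-c-\frac{1-\alpha}2\varsigma^2\zeta^2\Big)y+\alpha\varsigma\zeta z-\hbar(s;t)\Big[\frac{c^\alpha}\alpha+\beta y+\gamma(\alpha\varsigma\zeta y+z)\Big],\qquad h^0=-\frac{\hbar(T;t)}\alpha,$$
$$f^1=\theta\Big(\frac{\theta+1}2\varsigma^2\zeta^2-\varrho\zeta\Big)y-\theta\varsigma\zeta z,\qquad h^1=1,\qquad\ell^1=e^{\theta L(T-s)}.$$

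**Corollary 2.** *The reduced problem has a unique equilibrium on every finite horizon, and it is the limit of the subgame-perfect profiles of the $N$-player games. Almost everywhere:*

- *$c$ is the projection of $(-\alpha V^0)^{-1/(1-\alpha)}$ onto $[c_-,c_+]$;*
- *where (24) is strict, $\zeta$ is the projection of $\dfrac{\varrho-\gamma\varsigma+\varsigma V^0_x/V^0}{(1-\alpha)\varsigma^2}$ onto $[0,\bar\zeta]$;*
- *where (24) is an equality, $\zeta=\dfrac{\varrho+\sqrt{\varrho^2+2(\theta+1)L\varsigma^2}}{(\theta+1)\varsigma^2}$.*

*Proof.* Assumption 1 holds. We have $R^1=0$ and
$$F^1=\theta\ell^1\Big(\frac{\theta+1}2\varsigma^2\zeta^2-\varrho\zeta-L\Big),$$
so Assumption 2 holds with $\zeta=0$.

The equation for $\Theta^0$ is linear, with a negative source and a negative terminal value. By (5), $V^0\le-c_0<0$ uniformly over policies. On this range, $\Phi^0$ is a sum of strongly convex functions of $\zeta$ and of $c$. Thus Assumption 3 holds by Remark 4, and Theorem 4 applies.

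The first two formulas are the unconstrained minimizers. The third solves $F^1(\Pi)=R^1=0$, which holds on the contact set by (15). ∎

## 8. Conclusions

Under ellipticity and a Slater condition, recursive control with re-imposed constraints has a maximum principle and an equilibrium on every finite horizon, both for a scalar state and for uncontrolled volatility. Under Assumption 3, the equilibrium is unique and is the limit of the finite games. A second constraint can destroy uniqueness.

Several questions remain open. We do not treat controlled volatility in dimension $d\ge2$, degenerate diffusions, or deviations that freeze the later control process. Uniqueness with controlled volatility is open even for a scalar state. With several constraints, it would be useful to know which equilibria are limits of the finite games.

## Appendix A. A proof of Theorem 3

Let $\Delta=T/N$, and write $\|v\|_1=\|v\|_\infty+\|Dv\|_\infty$ for functions of $x$. Fix any profile. Let $\Theta^i_k(x;t)$ be its cost from $(t_k,x)$, evaluated with parameter $t$. Let $S^i_k(x,\mu;t)$ be this cost when player $k$ uses $\mu$ instead. The symbols $\Theta^i_{(N)},V^i_N,R^i_N$ refer to the associated policy $\Pi_N$. All error terms below are uniform in the profile and in $k,x,\mu,t$.

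**Step 1: one period.** Omit $i$ and $t$, and write $\Theta=\Theta_{(N)}$. On $[t_k,t_{k+1})$ consider
$$v(s)=P_{t_{k+1}-s}\Theta_{k+1}+\int_s^{t_{k+1}}P_{r-s}\,\Phi\big(r,\cdot,\mu,v(r),Dv(r)\big)\,dr. \tag{25}$$
For small $\Delta$, the bound (6) makes this a contraction in the norm $\sup_s\sqrt{t_{k+1}-s}\,\|v(s)\|_1$. Itô's formula identifies $(v,Dv)(s,X(s))$ with the solution of the backward equation. The terminal value is attained by martingale convergence under the equivalent driftless law. Thus $S_k(x,\mu)=v(t_k,x)$. By (25) and dominated convergence, $S_k$ is continuous in $(x,\mu)$.

Put
$$e_k=\Theta_k-\Theta(t_k,\cdot),\qquad E_k=\frac1\Delta\int_0^\Delta\|P_re_{k+1}\|_1\,dr.$$
By (6), the difference $w=v-\Theta$ satisfies
$$\|w(s)\|_1\le\|P_{t_{k+1}-s}e_{k+1}\|_1+C\int_s^{t_{k+1}}(r-s)^{-1/2}\big(1+\|w(r)\|_1\big)\,dr.$$
Integrating in $s$ gives $\int\|w\|_1\,ds\lesssim\Delta(E_k+\sqrt\Delta)$ for small $\Delta$. Replace $v$ by $\Theta$ in the integral of (25), and use uniform continuity. For some $\eta_N\to0$,
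$$S_k(x,\mu)=P_\Delta\Theta_{k+1}(x)+\Delta\,\Phi\big(t_k,x,\mu,\Theta(t_k,x),D\Theta(t_k,x)\big)+\Delta\,O(E_k+\eta_N). \tag{26}$$

**Step 2: the errors vanish.** Let $g_k(x)$ be the value of $\Phi$ in (26) at $\mu=\mu_k(x)$. Duhamel's formula for (8) gives
$$\Theta(t_k,\cdot)=P_\Delta\Theta(t_{k+1},\cdot)+\int_0^\Delta P_rg_k\,dr+O(\Delta\eta_N).$$
Therefore $e_N=0$ and
$$e_k=P_\Delta e_{k+1}+\int_0^\Delta(g_k-P_rg_k)\,dr+\Delta\,O(E_k+\eta_N). \tag{27}$$
By (6) and the semigroup property, for $r\le\Delta$,
$$\|P_\tau(g-P_rg)\|_1\lesssim\tau^{-1/2}\min\{1,\Delta/\tau\}\,\|g\|_\infty\le\Delta^{1/4}\tau^{-3/4}\|g\|_\infty.$$
Iterating (27), we find
$$E_k\lesssim\eta_N+\Delta^{1/4}+\Delta\sum_{j=k+1}^{N-1}(t_j-t_k)^{-1/2}E_j.$$
Multiply by $e^{\theta t_k}$ and take the maximum over $k$. For large fixed $\theta$ the sum is absorbed, because
$$\Delta\sum_{j\ge1}(j\Delta)^{-1/2}e^{-\theta j\Delta}\le\sqrt{\pi/\theta}.$$
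Hence $\max_kE_k\to0$, and the remainder in (26) is $o(\Delta)$. Since $\|P_\Delta e_{k+1}\|_\infty\le E_k$, equation (27) also gives $\max_k\|e_k\|_\infty\to0$. In particular,
$$S^i_k(x,\mu;t_k)=V^i_N(t_k,x)+o(1). \tag{28}$$

**Step 3: the constraints.** The state process of the profile does not depend on $t$. By the $L^4$ estimate for backward equations (Briand et al., 2003), the solutions with parameters $t$ and $t'$ differ by $O(|t'-t|)$. The $L^2$ estimate for the linearized equation then shows that $t\mapsto\Theta^i_k(x;t)$ satisfies the second-order Taylor bound (9), in the supremum norm.

Two functions of $t$ that satisfy this bound and are uniformly close have uniformly close derivatives. Since $e_{k+1}\to0$ uniformly in $t$, we obtain
$$\Theta^i_{k+1}(\cdot;t_k)=\Theta^i_{k+1}(\cdot;t_{k+1})-\Delta R^i_N(t_{k+1},\cdot)+o(\Delta).$$

Let $i\ge1$, and suppose that $\Theta^i_{k+1}(\cdot;t_{k+1})\le\ell^i(t_{k+1},\cdot)$. Under the action $\mu$, the process $Y^i(s;t_k)-\ell^i(s,X(s))$ solves a linear backward equation with bounded coefficients on $[t_k,t_{k+1}]$. Its source is $F^i(s,X(s),\mu)+O(\Delta)$. Its terminal value is at most $-\Delta R^i_N(t_{k+1},X(t_{k+1}))+o(\Delta)$. The explicit formula for linear backward equations, as in (5), and uniform continuity give
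$$S^i_k(x,\mu;t_k)\le\ell^i(t_k,x)+\Delta\big(F^i(t_k,x,\mu)-R^i_N(t_k,x)\big)+o(\Delta). \tag{29}$$

**Step 4: existence.** We use backward induction, filling in the earlier strategies arbitrarily at each stage. The hypothesis of (29) holds at time $T$ by Assumption 1. By (29) and Assumption 2, player $k$ has a feasible action at every $x$, once $N$ exceeds a number that depends only on the data. Her feasible set is compact and has closed graph, and her cost is continuous. A Borel minimizer $\mu_k$ therefore exists.

**Step 5: the limit.** Given subgame-perfect profiles, take a subsequence and a policy $\Pi$ as in Lemma 4. By (28), the costs of the players converge locally uniformly to $V^i$. In particular $\Pi$ is feasible.

Fix $\mu$ and a compact set $B\subset O_\mu$. For large $N$ and $(s,x)\in B$ with $s\in[t_k,t_{k+1})$, each constraint of player $k$ is met by $\mu$, by (28) or by (29). Her optimality and (26) then give, uniformly on $B$,
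$$\Phi^0(s,x,\Pi_N(s,x),V^0,DV^0;s)\le\Phi^0(s,x,\mu,V^0,DV^0;s)+o(1).$$
Since $\Pi_N\rightharpoonup\Pi$, the same inequality holds a.e. for $\Pi$, without the error term. By (15), this says that $\mathcal H^0(\cdot,\mu)\ge0$ a.e. on $O_\mu$. Corollary 1 concludes the proof. ∎
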